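# Choosing the Best Generalized Reduced Linear Program Is ∃ℝ-Complete with Three Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate linear program (ALP) for a Markov decision process (MDP) has few variables but one constraint per state-action pair. The generalized reduced linear program (GRLP) of Lakshminarayanan and Bhatnagar keeps $m$ nonnegative combinations of these constraints, given by the columns of a matrix $W$. One term of their error bound depends on $W$, and we determine how hard it is to minimize this term exactly. Deciding whether some real $W$ with $m$ columns meets a given threshold takes polynomial time with at most two features. With three or more it is complete for the existential theory of the reals (∃ℝ), even with one action. The optimal $W$ can be essentially unique and have an entry of algebraic degree $2^j$ in an MDP of size polynomial in $j$. With four features and zero rewards, it is ∃ℝ-complete to decide whether $m$ combinations can give zero error for all state-relevance weights. It follows that the nested polytope problem is ∃ℝ-complete in three dimensions, which to our knowledge was known only in unbounded dimension.

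## 1 Introduction

MDPs model sequential decisions under uncertainty, and their state spaces are often too large for exact solution. The ALP [3] searches for the value function in the span of $k$ features. This reduces the number of variables but leaves all the constraints in place.

A reduced linear program (RLP) retains only some of the constraints [4]. Lakshminarayanan and Bhatnagar [1] allow nonnegative combinations of constraints instead. Their error bound has one term for the features and one term, $E(W)$, for the combinations. They recommend comparing candidate matrices by $E(W)$, and they list the tuning of $W$ as a direction for further work.

We prove lower bounds for this tuning problem. The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. It contains NP and is generally believed to be larger. Our contributions are as follows.

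1. Deciding whether $m$ combinations can achieve $E(W)\le\delta$ is in P for $k\le2$ and is ∃ℝ-complete for every fixed $k\ge3$. The same question for the RLP is in NP.
2. With three features, the optimal matrices can encode the solutions of any system of additions and multiplications over $[1/2,2]$. In particular, they can require algebraic numbers of very large degree.
3. With four features and $J^*=0$, it is ∃ℝ-complete to decide whether some $W$ gives zero error for all state-relevance weights. Every other $W$ gives an unbounded program for some weight.
4. The nested polytope problem is ∃ℝ-complete in $\mathbb R^3$.

These statements concern the exact optimum. We do not claim hardness of approximation.

Sections 2 and 3 give background and related work. Section 4 states and discusses the main result, and Section 5 applies it to realizable MDPs. The appendix contains the remaining proofs.

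## 2 Markov Decision Processes (MDPs)

**The MDP Model:** There are $n$ states and $d$ actions, with transition probabilities $p_a(s,s')$, rewards $g_a(s)$ and discount factor $\alpha\in(0,1)$.

**The Bellman Operator:** Let
$$(T_aJ)(s)=g_a(s)+\alpha\sum_{s'}p_a(s,s')J(s'),\qquad TJ=\max_aT_aJ.$$
The optimal value function $J^*$ is the fixed point of $T$. Inside a linear program, $J\ge TJ$ stands for the $nd$ inequalities $J(s)\ge(T_aJ)(s)$.

**Linear Function Approximation:** The feature matrix $\Phi\in\mathbb R^{n\times k}$ has rows $\phi(s)$. Its approximation error is $\epsilon=\min_r\|J^*-\Phi r\|_\infty$.

## 3 Approximate Linear Programming

For a probability vector $c$ of state-relevance weights, the ALP is
$$\min_r\ c^\top\Phi r\quad\text{s.t.}\quad\Phi r\ge T\Phi r .$$
Errors are measured by $\|J\|_{1,c}=\sum_sc(s)|J(s)|$. If the features span the constants, the error of the ALP is at most $2\epsilon/(1-\alpha)$ [3].

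### 3.1 Related Work

**Constraint reduction:** The sampling guarantee of [4] uses a distribution derived from an optimal policy. The journal version [2] of [1] bounds the error when selected states cover all feature vectors conically. Shariff and Szepesvári [5] build a planner on such states, and also allow mixtures of states. None of these works determines the complexity of finding the best combinations.

**Nested polytopes:** Given polytopes $A\subseteq B$ and an integer $m$, the nested polytope problem asks for a polytope between them with at most $m$ vertices. It is solvable in polynomial time in the plane [6, 8]. In three dimensions it is NP-hard [7], and optimal solutions can be irrational [8]. It is ∃ℝ-complete when the dimension is part of the input [9, 10].

**Other works:** Our reduction uses several known ideas. Points sliding on segments represent real variables in [8, 10, 11]. Crossings are removed by addition in [12, 13], and variables are scaled to a small range in [14]. Planar graphs are realized as polytopes for a hardness proof in [7]. Our main new gadget is a closed ring of triangles that carries one variable. It works in three dimensions, and even when the inner body must be a translate of the outer one, as $E(W)$ requires.

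**Open Questions:** We answer two questions raised by [1].

- Can the best $W$ with a given number of columns be found efficiently when there are only a few features?
- Can the search be restricted to rational matrices without losing optimality?

## 4 Generalized Reduced Linear Program

For $W\in\mathbb R_+^{nd\times m}$, the GRLP is
$$\min_{r\in\chi}\ c^\top\Phi r\quad\text{s.t.}\quad W^\top\Phi r\ge W^\top T\Phi r. \tag{1}$$
We write $\hat J_c=\Phi\hat r_c$ for a solution. Scaling a column does not change (1), so we let each column sum to one.

**Assumption 1.** The MDP and $\Phi$ have rational entries, and the first column of $\Phi$ is $\mathbf 1$. Unless stated otherwise, $\chi=\mathbb R^k$, as in [2]. The bounded $\chi$ of [1] is treated in Theorem 1.

**Definition 1** ([1])**.** Let
$$(\Gamma J)(s)=\inf\{(\Phi r)(s):r\in\chi,\ \Phi r\ge TJ\},$$
$$(\tilde\Gamma J)(s)=\inf\{(\Phi r)(s):r\in\chi,\ W^\top\Phi r\ge W^\top TJ\}.$$
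Put $\bar J=\Gamma J^*$ and $E(W)=\|\Gamma\bar J-\tilde\Gamma\bar J\|_\infty\in[0,\infty]$.

The bound stated in [1] is
$$\|J^*-\hat J_c\|_{1,c}\le\frac{6\epsilon+2E(W)}{1-\alpha}. \tag{2}$$

**Definition 2.** The input of BEST-W is an MDP given by its tables, a matrix $\Phi$, an integer $m$ and a rational $\delta\ge0$. The question is whether some real $W$ with at most $m$ columns has $E(W)\le\delta$.

**Definition 3.** An *arithmetic system* has variables in $[1/2,2]$ and equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=x_l$.

Deciding whether an arithmetic system has a solution is ∃ℝ-hard, even if every product equation has the form $x_ix_j=1$ [11].

### 4.1 Main Result

**Theorem 1.** BEST-W is solvable in polynomial time for $k\le2$. For every fixed $k\ge3$ and fixed rational $\alpha\in(0,1)$ it is ∃ℝ-complete, even for MDPs with one action in which every state is absorbing. For $k=3$ it remains ∃ℝ-hard when $\chi$ is a cube given in the input.

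**Theorem 2.** Fix a rational $\alpha\in(0,1)$. From an arithmetic system one can compute, in polynomial time, such an MDP with three features and numbers $m,\delta$ with the following properties.

1. No $W$ with fewer than $m$ columns has $E(W)\le\delta$. No $W$ with $m$ columns has $E(W)<\delta$.
2. Up to column order, the matrices with $m$ columns and $E(W)=\delta$ are in bijection with the solutions of the system. The bijection and its inverse are rational functions over $\mathbb Q$.
3. For every $W$, $E(W)$ is the largest value of $\|J^*-\hat J_c\|_{1,c}$ over point masses $c$, where an unbounded program counts as $\infty$.

**Corollary 1.** For every $j$ there are an MDP with three features and an integer $m$, of size polynomial in $j$, such that the $m$-column minimizer of $E$ is unique up to column order and has an entry of degree $2^j$ over $\mathbb Q$.

**Proof sketch.** With three features, each constraint is a point in $\mathbb R^3$ and each column of $W$ is a convex combination of these points. The condition $E(W)\le\delta$ says that the upper hull of the chosen points lies within height $\delta$ of the original upper hull.

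We build a concave surface with one ring of triangles for each variable. A counting argument forces one chosen point onto each edge shared by two consecutive triangles. These points can slide, but only together, so the ring stores one real number. Where three rings meet, the hull enforces an inequality among their three numbers. Such inequalities suffice to express arithmetic. The appendix gives the full proof.

### 4.2 Result Discussion

**Selecting and combining:** For a given selection of constraints, $E$ can be computed by linear programming. Choosing the best RLP is therefore a problem in NP. Unless NP = ∃ℝ, allowing combinations makes the choice strictly harder. This happens even though each optimal column in our instances combines at most two constraints.

**Tuning $W$:** By Corollary 1, no method that outputs rational entries can always attain the optimum. By part 3 of Theorem 2, replacing $E(W)$ with the actual error does not remove the difficulty.

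**Scope:** The threshold $\delta$ in our instances is very small, and extra constraints remove the difficulty. In the geometry of Lemma 1 below, each column lies under a convex combination of $k$ original constraints, by Carathéodory's theorem. An RLP with $km$ constraints therefore matches the error term of any GRLP with $m$. For fixed $k$, hitting-set methods come within a logarithmic factor of the best selection [16, 17].

## 5 Application to Realizable MDPs

The term $\epsilon$ in (2) is not small in the instances of Theorem 2. We now show that choosing $W$ stays hard when $\epsilon=0$.

**Theorem 3.** Fix $k=4$ and a rational $\alpha\in(0,1)$. It is ∃ℝ-complete to decide whether some $W$ with a given number of columns makes (1) bounded for every $c$. This holds even with one action and zero rewards. In that case every such $W$ has $\|J^*-\hat J_c\|_{1,c}=0$ for every $c$.

**Proof.** The constant feature makes (1) feasible. Let $\mathcal K$ be the cone generated by the coefficient vectors of its constraints. By Farkas' lemma, (1) is bounded for every $c$ exactly when $\mathcal K$ contains every $\phi(s)$. Guessing $W$ and the conic coefficients puts the problem in ∃ℝ.

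If the rewards are zero and $\mathcal K$ contains every $\phi(s)$, then every feasible $r$ has $\Phi r\ge0=J^*$. Since $r=0$ is feasible, the error of any optimal solution is zero.

For hardness, take the set $Z\subset\mathbb Q^3$ and the numbers $m,\delta$ constructed in the appendix. Let $\mathbf e$ be the vertical unit vector, and write $Y^\downarrow=\operatorname{conv}(Y)-\mathbb R_+\mathbf e$. By Lemmas 4 and 5, it is ∃ℝ-hard to decide whether
$$Z-\delta\mathbf e\subseteq X^\downarrow\quad\text{for some }X\subseteq\operatorname{conv}Z\text{ with }|X|\le m. \tag{3}$$

Use one absorbing state $\omega$, with $\phi(\omega)=(1,0,0,0)$, and one state for each $z=(\psi,y)\in Z$, with
$$\phi(z)=\frac{(H-y+\delta,\,1,\,\psi)}{H-y+\delta}.$$
State $z$ moves to $\omega$ with probability $(1-\alpha)\delta/(\alpha(H-y))$ and otherwise stays put. Choose $H$ large enough that all these probabilities lie in $(0,1)$.

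The coefficient vector $\phi(s)-\alpha\sum_{s'}p(s,s')\phi(s')$ is then
$$(1-\alpha)\phi(\omega)\ \text{ at }\omega,\qquad\frac{1-\alpha}{H-y}\,(H-y,1,\psi)\ \text{ at }z.$$
Identify the ray through $(H-y,1,\psi)$ with the point $(\psi,y)$. Adding a multiple of $\phi(\omega)$ moves a point downward, and $\phi(z)$ represents $z-\delta\mathbf e$.

The second coordinate shows that $\phi(\omega)\in\mathcal K$ requires a column supported on $\omega$ alone. The remaining useful columns represent points of $Z^\downarrow$, and these may be raised into $\operatorname{conv}Z$. Hence $m+1$ columns suffice exactly when (3) holds. ∎

**Corollary 2.** The nested polytope problem for rational polytopes in $\mathbb R^3$ is ∃ℝ-complete.

**Proof.** Scale the coefficient vectors above to have first coordinate one. Let $B$ be their convex hull, and let $A$ be the convex hull of the feature vectors. Then $A\subseteq B$, and a nested polytope with at most $m+1$ vertices exists exactly when (3) holds. For membership in ∃ℝ, guess the vertices and the convex coefficients. ∎

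For $k\le3$, the same scaling turns the question in Theorem 3 into a planar nested polygon problem, which is solvable in polynomial time [6, 8]. Thus four is the first number of features at which this question becomes hard.

## 6 Conclusion

The GRLP replaces a discrete choice of constraints by a continuous choice of combinations. We have shown that making this choice optimally is as hard as solving polynomial systems over the reals. The hardness begins at three features for the error term of [1], and at four features for boundedness. It remains to determine how closely the optimal number of combinations can be approximated for a fixed number of features.

## Appendix A: Proofs

### A.1 Geometry of the error term

Write $\phi(s)=(1,\psi(s))$, and let $Z$ be the list of points $(\psi(s),(T_a\bar J)(s))\in\mathbb R^k$. The last coordinate is the height. As in Section 5, $\mathbf e$ points upward and $Y^\downarrow=\operatorname{conv}(Y)-\mathbb R_+\mathbf e$. Each column of $W$ defines a convex combination of $Z$. Let $X(W)$ be the list of these combinations.

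**Lemma 1.** $E(W)\le\delta$ if and only if $Z-\delta\mathbf e\subseteq X(W)^\downarrow$.

**Proof.** A vector $r$ describes an affine function of $\psi$. The constraints defining $\Gamma\bar J$ put its graph above $Z$, and those defining $\tilde\Gamma\bar J$ put it above $X(W)$.

By linear programming duality, $\Gamma\bar J(s)$ and $\tilde\Gamma\bar J(s)$ are the greatest heights of $Z^\downarrow$ and $X(W)^\downarrow$ over $\psi(s)$, with value $-\infty$ if there is no such point. So $E(W)\le\delta$ says that $X(W)^\downarrow$ contains the top point of $Z^\downarrow-\delta\mathbf e$ over each $\psi(s)$. These top points include all vertices of $Z^\downarrow-\delta\mathbf e$. ∎

### A.2 Planar systems

A *planar system* has variables in $[-\eta,\eta]$ and constraints
$$f_1(v_1)+f_2(v_2)+f_3(v_3)\ge\kappa\eta. \tag{4}$$
Here $v_1,v_2,v_3$ are distinct, and each $f_i$ has the form $v\mapsto av/(1+bv)$ with $a\ne0$. The numbers $a,b,\kappa$ are rational and do not depend on $\eta$. Every variable occurs at least twice, and the variable-constraint incidence graph is planar.

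**Lemma 2.** From an arithmetic system one can compute, in polynomial time, a planar system and a plane drawing of it with the following properties. For every rational $\eta\in(0,1/2]$, the solutions of the two systems are in bijection. Each $\eta x_i/2$ is a variable of the planar system, and all its variables are rational functions of $x$ over $\mathbb Q$.

**Proof.** Introduce $u=\eta/2$ and variables $v_i$ representing $ux_i$. The range $x_i\in[1/2,2]$ is enforced by $v_i\le\eta$ and $v_i-u/2\ge0$. The three kinds of equation become
$$v_i=u,\qquad v_i+v_j=v_l,\qquad v_iv_j=uv_l.$$

*Products.* Let $\rho(t)=t/(1+t)$. To compute $vv'$, introduce variables satisfying
$$2t=v+v',\qquad 2t'=v-v',$$
$$2y+\rho(t)+\rho(-t)=0,\qquad 2y'+\rho(t')+\rho(-t')=0,\qquad P=\rho(y)-\rho(y').$$
Then $y=t^2/(1-t^2)$, so $\rho(y)=t^2$. Likewise $\rho(y')=t'^2$, and hence $P=vv'$. All the new variables lie in $[-\eta,\eta]$.

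*Normal form.* If a variable is repeated within a constraint, replace the repeat by a new variable set equal to it. Pad constraints having fewer than three terms with variables $q_1,q_2$, forced to vanish by
$$q_1+q_2+q_3=0,\qquad 2q_1+q_2+q_3=0,\qquad q_1+2q_2+q_3=0.$$
Write each equation as two inequalities, and list every inequality twice.

*Planarity.* Draw the incidence graph with straight edges in general position. Crossings cut each edge into pieces. The piece at the variable end keeps that variable, and every other piece gets a new one. The constraint uses the variable of the last piece.

At a crossing, let $x,y,x',y'$ be the four adjacent variables in cyclic order. Add a variable $z$ at the crossing, and put one of the following constraints in each quadrant:
$$x+y\ge2z,\qquad x'+y\le2z,\qquad x'+y'\ge2z,\qquad x+y'\le2z.$$
The four slacks sum to zero, so all four constraints are tight. They therefore say exactly that $x'=x$, $y'=y$ and $z=(x+y)/2$. The resulting incidence graph is planar. ∎

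### A.3 Construction of the point set

**Multipliers.** Suppose the variable $v$ occurs in constraints $o_1,\dots,o_r$, listed in their cyclic order in the drawing, through the maps $f_1,\dots,f_r$. Each $1/f_j(v)$ is a nonconstant affine function of $1/v$. With indices modulo $r$, we therefore have
$$1/f_{j+1}=A_j/f_j+B_j,\qquad A_j\ne0.$$
Set $(\lambda_j,\lambda_j',\lambda_j'')=(A_j,1,1)$ if $B_j=0$, and $(A_j/B_j,\,2,\,B_j/2)$ otherwise. In both cases,
$$\lambda_j''\big(\lambda_j'(\lambda_jw+2)-2\big)=A_jw+B_j. \tag{5}$$

**Rings.** A *block* for a multiplier is a fan of triangles around a common vertex, called its *hub*. It has two triangles if the multiplier is positive and three if it is negative.

The *ring* of $v$ is a closed strip of triangles made of the blocks for $\lambda_1,\lambda_1',\lambda_1'',\lambda_2,\dots,\lambda_r''$, in this order. The blocks for $\lambda_j,\lambda_j',\lambda_j''$ have hubs $o_j,o_j',o_{j+1}$, where $o_j'$ is a new vertex. An edge shared by consecutive triangles is a *spoke*. The blocks are joined as follows:

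- The blocks for $\lambda_j$ and $\lambda_j'$ share the spoke $o_jo_j'$.
- The blocks for $\lambda_j'$ and $\lambda_j''$ share the spoke $o_j'o_{j+1}$.
- The blocks for $\lambda_{j-1}''$ and $\lambda_j$ share a *marked* spoke from $o_j$ to a new vertex.

All remaining vertices are new. The ring is an annulus with $o_1,\dots,o_r$ on its outer boundary, so it can replace $v$ and its incident edges in the drawing. Different rings meet only at constraint vertices, and each constraint vertex has exactly three marked spokes.

Enclose the drawing in a new triangle, and add edges to obtain a simple plane triangulation. The ring triangles remain faces.

**The surface.** We use the following form of Steinitz's theorem, obtained from a Tutte embedding and its Maxwell lifting [15]. Every plane triangulation can be realized in polynomial time, with rational coordinates, as the graph of a concave piecewise affine function over its outer triangle. The inner faces become distinct facets.

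Fix such a realization. Call its three outer vertices the *corners*.

**Base points.** For each constraint vertex $o$, take a nonvertical plane touching the surface only at $o$. Lower it by one third of the least depth of the other vertices below it, and call the result $\Pi_o$. The vertex $o$ is above $\Pi_o$. All other vertices and all edge midpoints are strictly below it.

The *base point* of a marked spoke at $o$ is its intersection with $\Pi_o$. The base point of any other spoke is its midpoint. The three marked base points at $o$ are vertices of the polygon cut out by $\Pi_o$, so they are not collinear.

**Coordinates on spokes.** On a spoke with hub $h$ and base point $b$, give the point
$$x=h+\frac{b-h}{1+\zeta}$$
the coordinate $\zeta$, as seen from $h$. We need two identities.

First, let $G$ be a ring triangle with hub $h$ and base points $b,b'$. Define its *test point* $p_G=\mu b+(1-\mu)b'$, where $0<\mu<1$. For points $x,x'$ on its two spokes,
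$$p_G-h=\mu(1+\zeta)(x-h)+(1-\mu)(1+\zeta')(x'-h).$$
Hence
$$p_G\in[x,x']\iff\mu\zeta+(1-\mu)\zeta'=0. \tag{6}$$
In terms of $w=1/\zeta$, relation (6) multiplies $w$ by $-(1-\mu)/\mu$, which can be any negative rational. Choose the values of $\mu$ so that each block multiplies $w$ by its assigned multiplier.

Second, on a spoke joining two hubs, the base point is the midpoint. The coordinates of one point as seen from the two hubs then satisfy $1/(1+\zeta)+1/(1+\zeta')=2$. Changing the hub therefore sends $w$ to $-w-2$.

By (5), moving from the marked spoke at $o_j$ to the one at $o_{j+1}$ sends the coordinate $f_j(v)$ to $f_{j+1}(v)$. In particular, a full turn around the ring gives the identity. Each spoke $\sigma$ thus carries a point $x_\sigma(v)$, with these properties:

- Its coordinate has the form $av/(1+bv)$ with $a\ne0$, so $x_\sigma(0)$ is the base point.
- On the marked spoke at $o_j$, its coordinate is $f_j(v)$.

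The *slider* on $\sigma$ is the segment $\{x_\sigma(v):|v|\le\eta\}$.

**The point set.** For a constraint $o$ of the form (4), with marked base points $b_1,b_2,b_3$, define its test point
$$p_o=o+\frac1{3+\kappa\eta}\sum_{i=1}^3(b_i-o).$$
As $\eta\to0$, this tends to the centroid $\bar p_o$ of $b_1,b_2,b_3$.

Let $Z$ consist of the three corners, the endpoints of all sliders, and the points $p+\delta\mathbf e$ for all test points $p$. Let $L$ be the number of ring triangles, which is also the number of spokes. Set $m=L+3$.

**Choice of $\delta$ and $\eta$.** The surface, the base points and the points $p_G,\bar p_o$ do not depend on $\delta$ or $\eta$. Constants in $O(\cdot)$ depend only on these objects.

We choose $\delta>0$ sufficiently small, and then $\eta>0$ sufficiently small in terms of $\delta$. Each requirement below is an upper bound determined by fixed-size determinants or by a linear program in the rational data. Values with polynomially many bits therefore suffice, and they can be computed in polynomial time.

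For a ring triangle $G$, let $D_G(x)$ be the vertical depth of $x$ below the plane of $G$. This is an affine function. It is positive at every corner, every base point not on $G$, every $p_{G'}$ with $G'\ne G$, and every $\bar p_o$. Let $2\gamma$ be the least of these positive values over all $G$. We may assume that $\delta\le\gamma/2$ and that the following hold.

**(F1)** $D_G=0$ on the two sliders of $G$, and $D_G(p_G+\delta\mathbf e)=-\delta$. At every other point of $Z$, and within distance $\eta$ of a corner, $D_G\ge\gamma$.

**(F2)** The plane $\Pi_o$ contains the three marked base points at $o$. All other base points, all corners, all $p_G$, and all $\bar p_{o'}$ with $o'\ne o$ lie strictly below it.

For the claim about $p_G$ in (F2), note that at most one of the two base points of $G$ lies on $\Pi_o$.

### A.4 Solutions and covers

**Lemma 3.** Assign each variable a value in $[-\eta,\eta]$. Let $X$ consist of the corresponding point $x_\sigma(v)$ on every spoke and one point within distance $\eta$ of each corner. Then $p_o\in X^\downarrow$ if and only if constraint $o$ holds.

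**Proof.** Let $x_1,x_2,x_3$ be the points on the marked spokes at $o$, with coordinates $\zeta_i=f_i(v_i)$. Their plane is close to $\Pi_o$. By (F2), the rest of $X$ is below this plane and $o$ is above it. Also, $p_o$ projects vertically into the triangle $x_1x_2x_3$.

So $p_o\in X^\downarrow$ exactly when $p_o$ is on or below this plane. Since
$$p_o-o=\sum_{i=1}^3\frac{1+\zeta_i}{3+\kappa\eta}\,(x_i-o),$$
this happens exactly when the three coefficients sum to at least one. That condition is $\sum_i\zeta_i\ge\kappa\eta$. ∎

**Lemma 4.** Given a solution of the planar system, let $X$ consist of the corners and the points $x_\sigma(v)$. Then $|X|=m$, $X\subseteq\operatorname{conv}Z$ and $Z-\delta\mathbf e\subseteq X^\downarrow$.

**Proof.** The first two claims are immediate. The set $X^\downarrow$ contains the lowered corners. It contains each $p_G$ by (6), and each $p_o$ by Lemma 3.

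It remains to check the lowered slider endpoints. Every base point $b$ projects into the interior of the outer triangle. Hence $b-\delta\mathbf e$ is an interior point of $(\{b\}\cup\text{corners})^\downarrow$. For small $\eta$, this containment survives replacing $b$ by any point of its slider and $b-\delta\mathbf e$ by a lowered endpoint of that slider. ∎

**Lemma 5.** Let $X$ be a list of at most $m$ points of $\operatorname{conv}Z$. Suppose that $X$ has a point within distance $\eta$ of each corner and that $X^\downarrow$ contains every test point. Then $X$ has exactly $m$ points. Apart from the three near the corners, they are the points $x_\sigma(v)$ for a solution of the planar system. Any convex combination of $Z$ representing $x_\sigma(v)$ uses only the two endpoints of its slider.

The hypotheses hold whenever $Z-\delta\mathbf e\subseteq X^\downarrow$. Indeed, each corner is the only point of $\operatorname{conv}Z$ over a vertex of the outer triangle, so it must itself belong to $X$.

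**Proof.** *Step 1: caps.* The *cap* of a ring triangle $G$ is $\{x\in\operatorname{conv}Z:D_G(x)\le0\}$.

Write $x$ as a convex combination of $Z$. Let $t_G$ be the weight on $p_G+\delta\mathbf e$. Let $\beta_G$ be the total weight on points other than this one and the slider endpoints of $G$. By (F1), $D_G(x)\ge\gamma\beta_G-\delta t_G$. For $G'\ne G$ we have $t_G\le\beta_{G'}$ and $t_{G'}\le\beta_G$. Therefore
$$D_G(x)+D_{G'}(x)\ge\frac\gamma2(\beta_G+\beta_{G'}). \tag{7}$$

If $x$ is in both caps, all its weight is thus on the endpoints of a slider common to $G$ and $G'$. Call such a point *shared*. It lies in exactly two caps. Call a point that lies in exactly one cap *private*.

*Step 2: counting.* Suppose the cap of $G$ contains no private point of $X$. Then $D_G\ge0$ on $X$. Since $D_G(p_G)=0$ and $p_G\in X^\downarrow$, the point $p_G$ is a convex combination of shared points in this cap. It lies on neither spoke, so both sliders of $G$ contain a point of $X$.

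Let each private point contribute $1$ to its cap, and each shared point contribute $1/2$ to each of its two caps. Every cap receives at least $1$. The three points near the corners are in no cap, so the total contribution is at most $m-3=L$.

Equality must hold throughout. Hence $|X|=m$, and every point other than those three is in a cap. Each cap contains either a single private point and nothing else, or exactly one point on each of its two sliders. The second case passes from a cap to its neighbours. So each ring is either entirely private or entirely shared.

*Step 3: private points are close to their test points.* Suppose some ring is private. For a private cap $G$, let $x_G$ be its point and put $h_G=-D_G(x_G)$. Then $0\le h_G\le\delta t_G\le\delta$. By (7), for every $G'\ne G$,
$$D_{G'}(x_G)\ge\frac\gamma2\,t_G\ge\frac{\gamma}{2\delta}\,h_G. \tag{8}$$
Let $\Delta>0$ be the minimum of $D_{G'}(x_G)$ over all private caps $G$ and all $G'\ne G$.

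Write $p_G$ as a convex combination of $X$ minus a nonnegative multiple of $\mathbf e$. Let $\nu_G$ be the weight on points other than $x_G$. Those points are private points of other caps, points on sliders of other rings, or points near corners. Each of them has $D_G\ge\min(\Delta,\gamma)$. Applying $D_G$ to the combination gives
$$\nu_G\min(\Delta,\gamma)\le h_G. \tag{9}$$

First take a cap $G$ attaining $\Delta$. By (8), (9) and $h_G\le\delta$, we get $\nu_G\le2\delta/\gamma$. The horizontal distance from $x_G$ to $p_G$ is therefore $O(\delta)$. Since $x_G$ is also within height $\delta$ of the plane of $G$, we have $\|x_G-p_G\|=O(\delta)$. Consequently
$$\Delta\ge2\gamma-O(\delta)\ge\gamma.$$
Now (9) gives $\nu_G\le\delta/\gamma$ for every private cap. Hence $\|x_G-p_G\|=O(\delta)$ for all of them.

*Step 4: no ring is private.* Take a constraint vertex $o$ on a private ring. Let $b_1,b_2,b_3$ be its marked base points, with $b_1$ on that ring. Let $Y$ consist of the corners, all the points $p_G$, and all base points except $b_1$.

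By Step 3, every point of $X$ is within $O(\delta+\eta)$ of $Y$. By (F2), $Y^\downarrow\cap\Pi_o=[b_2,b_3]$, which does not contain $\bar p_o$. So $\bar p_o$ has positive distance from $Y^\downarrow$, and this distance does not depend on $\delta$ or $\eta$. For small $\delta$ and $\eta$ it follows that $p_o\notin X^\downarrow$, a contradiction.

*Step 5: reading off the solution.* Every slider now contains exactly one point of $X$. By Step 2, each $p_G$ lies on the segment between the points on its two sliders. By (6), all the points on one ring equal $x_\sigma(v)$ for a common $v\in[-\eta,\eta]$. Lemma 3 shows that these values satisfy every constraint. The statement about convex combinations was proved in Step 1. ∎

### A.5 Proofs of the main results

**Proof of Theorem 2.** We first check that every point of $Z$ lies on the upper boundary of $Z^\downarrow$.

- Each corner is the only point of $\operatorname{conv}Z$ on its vertical line.
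- The point $p_G+\delta\mathbf e$ minimizes $D_G$ over $Z$, by (F1).
- The endpoints of a slider between $G$ and $G'$ minimize $D_G+D_{G'}$, by (7).
- The point $p_o+\delta\mathbf e$ has height $\delta+O(\eta)$ above $\Pi_o$. By (F2), every other point of $Z$ has height at most $O(\eta)$ above $\Pi_o$.

For each $(\psi,y)\in Z$, create an absorbing state with features $(1,\psi)$ and reward $(1-\alpha)y$. Its optimal value is $y$. The list above gives $\bar J=T\bar J=\Gamma\bar J=J^*$. The point set of Lemma 1 is therefore our set $Z$.

The GRLP constraints reduce to $W^\top\Phi r\ge W^\top J^*$. When $c$ is the point mass at $s$, the optimal value of the GRLP is thus $\tilde\Gamma\bar J(s)$. This proves part 3.

By Lemmas 1, 4 and 5, a matrix with at most $m$ columns has $E(W)\le\delta$ exactly when its columns represent the corners and the points $x_\sigma(v)$ of a solution. For such a matrix, $D_G\ge0$ on $X(W)$. The error at the state $p_G+\delta\mathbf e$ is then exactly $\delta$. This proves part 1.

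The corner columns are unit vectors. Every other column has just two possible nonzero entries, and these are invertible linear-fractional functions over $\mathbb Q$ of the variable of its ring. Lemma 2 now gives part 2. The columns have disjoint supports, so these matrices also have full rank, as assumed in [1]. ∎

**Proof of Corollary 1.** Apply Theorem 2 to the system
$$y=1,\qquad y+y=x_0,\qquad x_ix_i=x_{i-1}\quad(1\le i\le j).$$
Its only solution has $x_j=2^{1/2^j}$, which has degree $2^j$ by Eisenstein's criterion. Some entry of $W$ is an invertible linear-fractional function of $x_j$ over $\mathbb Q$, so it has the same degree. ∎

**Proof of Theorem 1.** *Membership.* Both $J^*$ and $\bar J$ can be computed by linear programming, and we may assume $m\le nd$. Guessing $W$ and the convex coefficients in Lemma 1 gives a polynomial system of polynomial size.

*Hardness.* For $k=3$, use Theorem 2. For larger $k$, add $k-3$ absorbing states, each with its own indicator feature. Each new feature vector is a vertex of the feature hull and needs its own column. The original points lie in the face where the new features vanish, so only columns supported on original states can cover them. The required number of columns increases by exactly $k-3$.

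*Bounded $\chi$.* Take $\chi=[-M,M]^3$, with $M$ large enough to contain the planes used below. Polynomially many bits suffice for $M$.

The cube contains a supporting plane of $Z^\downarrow$ at each point of $Z$. Hence $\bar J$ and $\Gamma\bar J$ are unchanged, while $\tilde\Gamma\bar J$ can only increase towards $\Gamma\bar J$. A solution of the arithmetic system therefore still gives $E(W)\le\delta$.

Conversely, suppose $E(W)\le\delta$. Then every plane in $\chi$ lying above $X(W)$ also lies above $Z-\delta\mathbf e$. A sufficiently steep plane passes $2\delta$ below a given corner and above all points of $\operatorname{conv}Z$ farther than $\eta$ from that corner. So $X(W)$ has a point within distance $\eta$ of each corner.

The test points then project into the interior of the projection of $\operatorname{conv}X(W)$, at a distance from its boundary that is bounded below. Supporting planes of $X(W)^\downarrow$ over them therefore have bounded coefficients and belong to $\chi$. Thus $X(W)^\downarrow$ contains every test point, and Lemma 5 gives a solution.

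*At most two features.* For $k=1$, one column suffices. For $k=2$, the upper boundary of $Z^\downarrow$ is the graph of a concave piecewise affine function on an interval. If $\delta=0$, all its vertices are needed.

Otherwise, we may raise the chosen points onto this graph, and both endpoints must be chosen. By Lemma 1, the only further requirement is that each chord between consecutive points stays within height $\delta$ of the graph. This property passes to subintervals. Hence it is optimal to start at the left endpoint and always take the longest permitted chord.

Each step either reaches the right endpoint or projects the current point from one edge to another, through a vertex of the lowered graph. This is a linear-fractional map with coefficients of polynomial size, so each step adds only polynomially many bits. There are at most $nd$ steps, and the algorithm runs in polynomial time. ∎
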